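# How many answer sets survive a total order? Exact bounds for Brewka–Eiter preference

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaub and Wang arranged three strategies for preference handling in answer set programming into a hierarchy. Under the two stricter ones, a total order on the rules leaves at most one answer set. We determine how many it can leave under the third, that of Brewka and Eiter. For propositional non-disjunctive programs with $n$ rules, the maximum is $\lfloor c\cdot 2^{\lfloor n/3\rfloor}\rfloor$, where $c$ is $1$, $9/8$ or $3/2$ according as $n$ is $0$, $1$ or $2$ modulo $3$. The known maximum without preferences is of order $3^{n/3}$. We also find the exact maximum over all partial orders that contain a chain of a given length. For every order given by priority levels, we find it up to a factor of $2^{2/3}$. In each case the preferred answer sets can be listed in time proportional to the bound, up to a polynomial factor.

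## 1 Introduction

A preference order on the rules of a program serves to cut down the number of answer sets. A total order carries the most information that such an order can carry, and one may expect it to leave no choice open. Whether it does depends on the strategy by which the order is interpreted.

Schaub and Wang (2003) compare three strategies: the D-preference of Delgrande et al. (2003), a relaxation called W-preference, and the B-preference of Brewka and Eiter (1999). They prove that

$$\mathcal{AS}_D(\Pi,<)\subseteq\mathcal{AS}_W(\Pi,<)\subseteq\mathcal{AS}_B(\Pi,<)\subseteq\mathcal{AS}(\Pi),\tag{1}$$

and that a totally ordered program has at most one W-preferred answer set. The latter fails for B-preference, which checks the order only after evaluating prerequisites against the answer set. We ask by how much it fails. *How many B-preferred answer sets can a totally ordered program with $n$ rules have?*

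The best upper bound we know of ignores the order. It is the theorem of Cholewiński and Truszczyński (1999) that $n$ rules have at most $3^{n/3}$ answer sets. This leaves open whether a total order reduces the exponential growth rate at all. We show that it does, and we give the exact maximum for every $n$. When $n$ is a multiple of three, the largest possible sizes of the four families in (1) under a total order are

$$1,\qquad 1,\qquad 2^{n/3},\qquad 3^{n/3}.$$

The lower bound is a simple construction, and the work lies in the upper bound. It allows bodies of any length, positive loops, classical negation and several rules with the same head. The method extends to partial orders, and it yields enumeration algorithms that are worst-case optimal up to a polynomial factor.

Section 2 fixes notation. Section 3 treats total orders, and Section 4 treats partial orders and computation. Section 5 discusses related work and Section 6 concludes. All proofs are in Section 7.

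## 2 Definitions and notation

A *program* $\Pi$ is a finite set of propositional rules $r$ of the form

$$L_0\leftarrow L_1,\dots,L_i,\ \mathit{not}\ L_{i+1},\dots,\mathit{not}\ L_j,$$

where each $L_l$ is a literal. We write $\mathit{head}(r)=L_0$, $\mathit{body}^+(r)=\{L_1,\dots,L_i\}$ and $\mathit{body}^-(r)=\{L_{i+1},\dots,L_j\}$. The members of $\mathit{body}^+(r)$ are the *prerequisites* of $r$. We consider consistent answer sets only. Thus a consistent set $X$ of literals is an *answer set* if it is the least set closed under the reduct

$$\{\mathit{head}(r)\leftarrow \mathit{body}^+(r)\mid r\in\Pi,\ \mathit{body}^-(r)\cap X=\emptyset\}.$$

A rule $r$ with $\mathit{body}^+(r)\subseteq X$ is *generating* for $X$ if $\mathit{body}^-(r)\cap X=\emptyset$, and *critical* for $X$ if $\mathit{head}(r)\notin X$. A rule $s$ *defeats* $r$ if $\mathit{head}(s)\in\mathit{body}^-(r)$.

An *ordered program* $(\Pi,<)$ carries a strict partial order on its rules, where $r<s$ means that $s$ has higher priority. A *chain* is a totally ordered set of rules. We restate the definition of Brewka and Eiter (1999) as a single scan.

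**Definition 1.** Let $X$ be an answer set of $\Pi$ and let $<$ be total. Start with $Y=\emptyset$ and visit the rules from highest to lowest. Skip $r$ if $\mathit{body}^+(r)\not\subseteq X$, or if $\mathit{head}(r)\in X$ and $\mathit{body}^-(r)\cap X\ne\emptyset$. Otherwise $r$ *fires* if $\mathit{body}^-(r)\cap Y=\emptyset$, and its head is then added to $Y$. The set $X$ is *B-preferred* if the scan ends with $Y=X$.

For a partial order, $X$ is B-preferred if it is so for some total extension of the order.

Let $\mu(n)$ be the largest product of positive integers with sum $n$, and let $\mu(0)=1$. For $n\ge2$ it equals $3^{n/3}$, $4\cdot3^{(n-4)/3}$ or $2\cdot3^{(n-2)/3}$, according as $n\equiv0,1,2\pmod 3$. We use two known facts:

- A graph on $n$ vertices has at most $\mu(n)$ maximal independent sets (Moon and Moser 1965).
- A program with $n$ rules has at most $\mu(n)$ answer sets. This bound is attained, and the answer sets can be listed in time $\mu(n)$ times a polynomial (Cholewiński and Truszczyński 1999).

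## 3 Totally ordered programs

Define an increasing function $\beta$ by

$$\beta(3j)=2^j,\qquad\beta(3j+1)=\tfrac98\cdot2^j,\qquad\beta(3j+2)=\tfrac32\cdot2^j.$$

Note that $\beta(n+3)=2\beta(n)$ and $\beta(n)\le2^{n/3}$.

**Theorem 1.** *The maximum number of B-preferred answer sets of a totally ordered program with $n$ rules is $\lfloor\beta(n)\rfloor$.*

The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\lfloor\beta(n)\rfloor$ | 1 | 1 | 2 | 2 | 3 | 4 | 4 | 6 | 8 | 9 | 12 | 16 |
| $\mu(n)$ | 1 | 2 | 3 | 4 | 6 | 9 | 12 | 18 | 27 | 36 | 54 | 81 |

As an illustration, take the following rules, listed from highest to lowest:

$$c_2\leftarrow a_2,\qquad a_1\leftarrow\mathit{not}\ c_2,\qquad a_2\leftarrow\mathit{not}\ a_1.$$

Both $\{a_1\}$ and $\{a_2,c_2\}$ are B-preferred. The first rule lends its priority to the conclusion of the last one. That a total order can leave several B-preferred answer sets was already known to Brewka and Eiter (1999).

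More generally, let the *block* $\Pi_t$ consist of the $2t-1$ rules

$$\begin{aligned}c_j&\leftarrow a_j&&(2\le j\le t),\\ a_i&\leftarrow\mathit{not}\ a_1,\dots,\mathit{not}\ a_{i-1},\ \mathit{not}\ c_{i+1},\dots,\mathit{not}\ c_t&&(1\le i\le t).\end{aligned}\tag{2}$$

The *copy rules* in the first line are highest. They are followed by the rules for $a_1,\dots,a_t$ in this order. The bound of Theorem 1 is attained by disjoint blocks $\Pi_2$ and $\Pi_3$, padded with facts when $n\in\{1,2,4,7\}$.

Extremal programs need not decompose in this way. The following six rules, ordered row by row from highest to lowest, also attain the bound:

$$\begin{array}{lll}d\leftarrow p,q&e\leftarrow p,\mathit{not}\ d&f\leftarrow q,\mathit{not}\ d\\ g\leftarrow\mathit{not}\ d,\mathit{not}\ e,\mathit{not}\ f\quad&p\leftarrow\mathit{not}\ f,\mathit{not}\ g\quad&q\leftarrow\mathit{not}\ e,\mathit{not}\ g.\end{array}$$

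Their B-preferred answer sets are $\{p,q,d\}$, $\{p,e\}$, $\{q,f\}$ and $\{g\}$.

**Relationship to Boolean networks.** A B-preferred answer set obeys two orders. Prerequisites follow the order of derivation, and defeats follow the order of priority. B-preference does not require these orders to agree. The next definition lets us isolate this situation.

**Definition 2.** A *network* is a finite directed graph without loops whose arcs are marked positive or negative, such that the positive arcs form no directed cycle. Parallel arcs of different signs are allowed. If there is an arc $u\to v$, then $u$ is an *input* of $v$ and $v$ is an *output* of $u$, with the sign of that arc.

A *solution* assigns $0$ or $1$ to each node so that a node has value $1$ exactly when all its positive inputs are $1$ and all its negative inputs are $0$. A directed path or cycle is called *negative* if all its arcs are negative.

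**Theorem 2.** *A network with $n$ nodes and no negative cycle has at most $\lfloor\beta(n)\rfloor$ solutions.*

The proof branches on the value of a node. This succeeds if both branches remove three nodes, or if one removes two and the other five. If no such branching is available, every node without negative outputs lies in a rigid local configuration, which we call a switch. The absence of negative cycles then yields two switches attached to a common node, and we branch on both at once.

## 4 Other orders (and computation)

**Orders with a long chain.** Theorem 1 and the theorem of Cholewiński and Truszczyński are the two ends of one exact formula.

**Theorem 3.** *Let $1\le h\le n$. Among ordered programs with $n$ rules that contain a chain of $h$ rules, the maximum number of B-preferred answer sets is*

$$\begin{cases}\lfloor\beta(2n-h)\rfloor&\text{if }h\ge n/2,\\ 2^{3h-n}\,3^{n-2h}&\text{if }n/3\le h\le n/2,\\ \mu(n)&\text{if }h<n/3.\end{cases}$$

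So in the worst case, ranking a third of the rules excludes nothing. Each further ranked rule multiplies the maximum by $8/9$ until half of the rules are ranked. From then on, every three ranked rules halve it, apart from rounding.

**Priority levels.** Suppose that the rules are partitioned into nonempty *levels* $\Lambda_1,\dots,\Lambda_l$, with $r<s$ exactly when $s$ lies in an earlier level than $r$. The orders that Schaub and Wang derive from stratifications have this form. In the next theorem the order is fixed and only the rules vary.

**Theorem 4.** *Fix the sizes of the levels. Let $m$ be the number of levels of size one, and let $S=\prod_i\mu(|\Lambda_i|)$. The maximum number $M$ of B-preferred answer sets of a program with these levels satisfies*

$$\lfloor\beta(m)\rfloor\,S\ \le\ M\ \le\ 2^{m/3}\,S.$$

*The two bounds coincide if $3$ divides $m$, and their ratio is always at most $2^{2/3}$.*

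In particular, if every level has at least two rules, then $M=S$. Prerequisites that reach across levels then yield no more answer sets than independent choices within each level.

**Computation.** The proofs of the upper bounds are constructive.

**Theorem 5.** *In the settings of Theorems 1, 3 and 4, all B-preferred answer sets can be listed in time $U\cdot\mathrm{poly}(\|\Pi\|)$. Here $U$ is the upper bound of the respective theorem and $\|\Pi\|$ is the size of the program.*

For total orders this is $2^{n/3}<1.26^n$ times a polynomial. Listing all answer sets and testing each one can take $3^{n/3}>1.44^n$ steps. By the lower bounds above, no listing algorithm improves on Theorem 5 by more than a polynomial factor in the worst case.

## 5 Discussion and related work

The closest earlier result is that of Cholewiński and Truszczyński (1999). We use their method of splitting a program on an atom, which they trace to Dix and to Subrahmanian, Nau and Vago. The blocks (2) are their canonical programs with copy rules inserted. Lonc and Truszczyński (2004) give worst-case estimates in terms of the number of atoms. Neither paper considers preferences.

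The effect of total priorities has mostly been studied through complexity classes. Rintanen (1998) shows that they lower the complexity of the default logics of Brewka and of Baader and Hollunder, but not in general that of a lexicographic semantics. Brewka and Eiter (1999) show that existence of a B-preferred answer set is NP-complete. Our bounds measure a gain that such classifications do not register.

Our branching arguments follow a style familiar from maximal independent sets; see Wood (2011). The expression in the middle range of Theorem 3 also occurs in bounds for maximal independent sets of a given size (Byskov 2004).

Networks as in Definition 2 are a class of AND–NOT networks. Aracena et al. (2014) study the maximum number of fixed points of such networks without our acyclicity conditions. Gaspers and Li (2019) enumerate preferred extensions of argumentation frameworks with few 2-cycles. There "preferred" has Dung's meaning and all arcs are attacks, so the results do not apply to Theorem 2, in which every cycle uses a positive arc. Like them, we give extra weight to 2-cycles in the analysis.

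## 6 Conclusion

Under a total order, B-preference lies exponentially far from both of its neighbours in the hierarchy (1), and we have determined its exact position. We have also found the exact dependence on the length of a chain in the order. Two questions remain open. One is the exact value in Theorem 4 when $3$ does not divide $m$. The other is the maximum number of B-preferred answer sets for an arbitrary fixed partial order.

## 7 Proofs

For the upper bounds we treat literals as atoms, which can only add answer sets. We also let rules keep their identity when their bodies are simplified, so a program may contain several copies of a rule.

### From programs to networks

The following criterion is due to Brewka and Eiter (1999). We include its short proof.

**Lemma 7.1.** *Under a total order, an answer set $X$ is B-preferred iff every critical rule is defeated by a higher generating rule.*

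*Proof.* Suppose that the scan ends with $X$. A rule that fires has its head in $X$ and was not skipped, so it is generating. A critical rule is not skipped and does not fire. Hence it is defeated by a higher rule that fired.

Conversely, assume the condition. We show by induction along the scan that exactly the generating rules fire, which gives $Y=X$. A generating rule fires because $Y\subseteq X$. A non-generating rule that is not skipped is critical, so it is defeated by a rule that has already fired. ∎

Now let $<$ be any strict partial order. Say that $s$ *attacks* $r$ if $s$ defeats $r$ and $s\not<r$. Call an answer set *safe* if each of its critical rules is attacked by a generating rule. By Lemma 7.1, every B-preferred answer set is safe. We prove all upper bounds for safe answer sets.

To *split* $\Pi$ on an atom $p$, form the following two programs, each with the inherited order.

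- $\Pi[p{=}1]$: delete the rules with head $p$ or with $\mathit{not}\ p$ in the body, and erase $p$ from the other bodies.
- $\Pi[p{=}0]$: delete the rules with head $p$ or prerequisite $p$, and erase $\mathit{not}\ p$ from the other bodies.

**Lemma 7.2.** *Let $X$ be a safe answer set of $\Pi$. If $p\in X$, then $X\setminus\{p\}$ is a safe answer set of $\Pi[p{=}1]$. If $p\notin X$, then $X$ is a safe answer set of $\Pi[p{=}0]$. Moreover, $X$ remains a safe answer set when non-generating rules are deleted.*

*Proof.* The claims about splitting hold for answer sets by Corollary 2.1 of Cholewiński and Truszczyński (1999). A surviving rule is generating, or critical, exactly if it was so before. A generating rule that attacks a surviving rule has a head other than $p$, and therefore survives too. This gives safety. The last claim is immediate. ∎

Call $\Pi$ *clean* if no rule defeats itself and every prerequisite is derivable in the program obtained by erasing all negative bodies. Any program can be made clean by deleting first the self-defeating rules and then the rules with an underivable prerequisite. None of these rules is generating for an answer set, so no safe answer set is lost.

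We need three more terms.

- A rule is *proper* if its head is not among its prerequisites.
- An atom is *mixed* if it is the head of at least two proper rules and occurs in both a positive and a negative body.
- A rule is *loose* if it shares its head with another rule and some rule lies below it.

In a clean program, splitting on a mixed atom deletes at least three rules on each side: two proper rules for the atom, and a further rule whose body mentions it.

**Lemma 7.3.** *Let $(\Pi,<)$ be clean and without mixed atoms, and suppose that the attacks among loose rules form no cycle. Then there is a network with the following properties.*

1. *Its nodes are some of the rules, together with at most as many new nodes as there are omitted rules.*
2. *Every negative cycle is a cycle of attacks between rules.*
3. *The safe answer sets map injectively to its solutions.*

*Proof.* Call an atom *pooled* if it has at least two proper rules and occurs in no negative body. Omit all rules with pooled heads and keep the others. For each pooled atom $p$, add two nodes $w_p,u_p$. This gives property 1. Since no atom is mixed, a prerequisite $p$ that is not pooled has exactly one proper rule $s_p$, and this rule is kept.

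The arcs are as follows.

- The negative inputs of a kept rule are its attackers, all of which are kept.
- For each prerequisite $p$ of a kept rule $r$, the node $r$ has the positive input $u_p$ if $p$ is pooled, and $s_p$ otherwise.
- The negative inputs of $w_p$ are the kept rules with prerequisite $p$.
- The node $u_p$ has the single negative input $w_p$.

A cycle of positive arcs could contain only nodes of the form $s_p$. But when negative bodies are erased, the prerequisites of $s_p$ are derived strictly before $p$. So there is no such cycle, and we have a network. Property 2 holds because the only output of $w_p$ is $u_p$, which has no negative output.

Let $X$ be safe. For a rule $r$ that is not loose, put $x_r=1$ if $r$ is generating and $x_r=0$ otherwise. For loose rules, define $x_r$ recursively along the attacks by

$$x_r=1\iff\mathit{body}^+(r)\subseteq X\text{ and }x_s=0\text{ for all attackers }s\text{ of }r.\tag{3}$$

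We claim that every rule satisfies

$$r\text{ is generating}\ \Longrightarrow\ x_r=1\ \Longrightarrow\ \mathit{head}(r)\in X.\tag{4}$$

This is clear if $r$ is not loose. For loose $r$ we use induction. If $r$ is generating, the heads of its attackers are outside $X$. So the attackers have value $0$, and $x_r=1$. If $x_r=1$ and $\mathit{head}(r)\notin X$, then $r$ is critical. It then has a generating attacker, which has value $1$, contrary to (3).

Equation (3) also holds when $r$ is not loose. The direction from left to right follows from (4). For the converse, let $r$ be non-generating with $\mathit{body}^+(r)\subseteq X$. If no other rule has the same head, then $r$ is critical and has a generating attacker. If no rule lies below $r$, then any generating rule that defeats $r$ attacks it. In both cases some attacker has value $1$.

Give $u_p$ the value $1$ iff some kept rule with prerequisite $p$ has value $1$, and give $w_p$ the opposite value. The conditions at these new nodes are then satisfied, and $u_p=1$ implies $p\in X$.

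For a prerequisite $p$ that is not pooled, we have $p\in X$ iff $x_{s_p}=1$. This follows from (4), since every atom of $X$ has a proper generating rule. Consequently, a kept rule of value $1$ has all its positive inputs equal to $1$. Conversely, if all its positive inputs are $1$, its prerequisites lie in $X$. By (3), we have a solution.

Finally, by (4), an atom occurring in a negative body belongs to $X$ iff one of its rules has value $1$, and all these rules are kept. So the solution determines the reduct, and hence $X$. ∎

### Branching in networks

A *case* consists of a partial assignment and a possibly empty list of unassigned nodes, such that every output of a listed node is assigned or occurs earlier in the list. The case *removes* the assigned and the listed nodes. A *branching* is a collection of cases, each removing at least one node, such that every solution extends the assignment of some case.

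**Lemma 7.4.** *If a case removes the set $D$, then the solutions extending its assignment restrict injectively to the solutions of an induced subnetwork disjoint from $D$.*

*Proof.* As long as some unassigned node outside $D$ has a positive input assigned $0$ or a negative input assigned $1$, assign it $0$. Let $V'$ be the set of nodes that end up neither assigned nor listed. These nodes have no listed inputs, and their assigned inputs have the values required for value $1$. So each solution in question restricts to a solution on $V'$. The values of the listed nodes are recovered by evaluating them in reverse order. ∎

We use the following consequences of Definition 2 without comment.

- Value $1$ at a node fixes all its inputs and sets its negative outputs to $0$.
- Value $0$ at a node sets its positive outputs to $0$.
- If a node has a single input, the value of either fixes that of the other.

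If the values forced in a case contradict each other, the case is dropped, which only improves our estimates.

A *digon* is a pair of nodes with negative arcs in both directions. The *size* of a case is the number of nodes it removes, plus one if they include a digon. A branching has *type* $(d_1,\dots,d_j)$ if its cases have sizes at least $d_1,\dots,d_j$. Call it *easy* if it has type $(1)$, $(3,3)$ or $(2,5)$.

A node without inputs is constant, and a node without outputs can be listed. If there is a positive arc $u\to v$ and also a negative arc between $u$ and $v$, in either direction, then $v=0$ in every solution. Each of these situations gives a branching of type $(1)$. A network in which none of them occurs is *reduced*. In a reduced network, two nodes that do not form a digon are joined by at most one arc.

A *switch* is a pair of nodes $\{w,w'\}$ for which there are two further nodes $y,z$, its *ends*, such that the arcs meeting the pair are exactly:

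- negative arcs $y\to w$ and $z\to w$;
- one arc $w\to w'$;
- arcs $w'\to y$ and $w'\to z$, both of the sign opposite to that of $w\to w'$.

Thus $w=1$ iff $y=z=0$. We call a node without negative outputs a *sink*.

**Lemma 7.5.** *Suppose that a network has no easy branching. Then:*

1. *Every sink lies in a switch.*
2. *Each end of a switch has an input and an output outside that switch, and has no positive output.*

*Proof.* The network is reduced.

(1) Let $u$ be a sink. It lies in no digon, so its inputs and outputs are disjoint. If it has at least two of each, branching on $u$ has type $(3,3)$. Two possibilities remain.

*The sink has a single input.* Call this input $w$, and put $w'=u$. If $w$ has a single input too, either value of $w$ fixes three nodes. So $w$ has at least two inputs, and $w=1$ fixes at least four nodes.

If $w$ has a positive output, then $w=0$ fixes three nodes: $w$, $w'$, and either that output or, if it is $w'$, an output of $w'$. This would be easy, so all arcs leaving $w$ are negative. Now $w=1$ gives $w'=0$ and fixes all neighbours of $w$ and $w'$, while $w=0$ fixes two nodes.

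*The sink has at least two inputs and a single output.* Put $w=u$ and call the output $w'$. The case $w'=0$ removes two nodes, since $w$ can be listed. The case $w'=1$ gives $w=1$ and fixes at least four nodes. A positive output of $w'$ would therefore give type $(3,3)$. So all arcs leaving $w'$ are negative, and $w'=1$ fixes all neighbours of $w$ and $w'$.

In both situations, the larger case must have size exactly four, since otherwise we have type $(2,5)$. Hence $w$ has exactly two inputs $y,z$, and the set $\{w,w',y,z\}$ contains all neighbours of $w$ and $w'$ and no digon. It follows that $w'$ is the only output of $w$. The outputs of $w'$ lie in $\{y,z\}$, and their sign is opposite to that of $w\to w'$.

If $w'$ has only one output, branch on that output and list $w',w$. This has type $(3,3)$. So both $y$ and $z$ are outputs of $w'$, and $w$ is its only input. Now $w=1$ forces $y=z=0$. If $y$ or $z$ were a positive input of $w$, then $w$ would be constantly $0$, giving type $(1)$. Thus $\{w,w'\}$ is a switch.

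(2) Take any switch and branch on $w$. The case $w=1$ fixes $w,w',y,z$, and the case $w=0$ fixes $w,w'$. Each of the following would make this branching easy.

- If $w'$ is the only input of $y$, then $w=0$ also fixes $y$.
- If $w$ is the only output of $y$, then $y$ can be listed when $w=0$.
- If $z$ is a positive output of $y$, then $z=1$ implies $y=1$, so $w=0$ forces $y=1$.
- If $y$ has any other positive output, then $w=1$ fixes five nodes.

The same argument applies to $z$. ∎

**Lemma 7.6.** *Suppose that a nonempty network has no easy branching, that every node has a (possibly empty) negative path to a sink, and that no end of a switch lies on a negative cycle. Then there is a branching of type $(5,7,7,7)$, $(5,7,9,9,9)$ or $(6,7,8,8,8)$.*

*Proof.* By Lemma 7.5, switches exist, and every end has at least two inputs and two outputs. In a switch, $w$ has two inputs and one output, while $w'$ has one input. Hence no end belongs to a switch, and distinct switches are disjoint.

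Choose an end $y$ from which no other end is reachable by a negative path. This is possible because no end lies on a negative cycle. Let $W_1$ be a switch with end $y$, and let $t$ be an output of $y$ outside $W_1$. The arc $y\to t$ is negative. Continue it by a negative path to a sink, which lies in a switch $W_2$.

The path enters $W_2$ from an end of $W_2$. By the choice of $y$, this end is $y$. Since the path does not return to $y$, we get $t\in W_2$. So $y$ is an end of two distinct switches $W_i=\{w_i,w_i'\}$, $i=1,2$.

Let $z_1,z_2$ be their other ends. If $z_1=z_2$, then $w_1=w_2$ in every solution. Either value of $w_1$ would then fix four nodes, giving an easy branching. Hence the set

$$D=W_1\cup W_2\cup\{y,z_1,z_2\}$$

has seven nodes.

Consider the case $y=1$, which fixes at least five nodes, and the four cases with $y=0$ and given values of $z_1,z_2$, each of which fixes all of $D$. Recall that all arcs leaving ends are negative. If $z_1$ and $z_2$ are adjacent, they cannot both be $1$, and we have type $(5,7,7,7)$.

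Suppose that they are not adjacent. The value $z_i=1$ fixes all neighbours of $z_i$. These include an input and an output outside $W_i$, each of which is either $y$ or lies outside $D$. So a case with $z_i=1$ removes a node outside $D$ or a digon, and has size at least $8$. If $z_i$ is not adjacent to $y$, the case removes two nodes outside $D$, or one such node and a digon, and has size at least $9$.

If neither $z_i$ is adjacent to $y$, we thus have type $(5,7,9,9,9)$. Otherwise $y=1$ fixes a sixth node, and we have type $(6,7,8,8,8)$. ∎

### Total orders

**Proof of Theorem 2.** Let $\omega(d)=\max_{n\ge d}\beta(n-d)/\beta(n)$. Checking the three residues of $n$ gives

$$\omega(1)=\tfrac89,\qquad\omega(2)=\tfrac23,\qquad\omega(3)=\tfrac12,\qquad\omega(d+3)=\tfrac12\,\omega(d).$$

For the types that occur above, the sums $\sum_i\omega(d_i)$ are as follows.

| Type | $(1)$ | $(3,3)$ | $(2,5)$ | $(5,7,7,7)$ | $(5,7,9,9,9)$ | $(6,7,8,8,8)$ |
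|---|---|---|---|---|---|---|
| Sum | $8/9$ | $1$ | $1$ | $1$ | $67/72$ | $35/36$ |

We show by induction that there are at most $\beta(n)$ solutions. The empty network has one. By Lemma 7.6, a nonempty network without negative cycles has a branching of one of the six types. It has no digons, so the size of each case is the number of nodes it removes. By Lemma 7.4, the number of solutions is at most

$$\sum_i\beta(n-d_i)\le\beta(n)\sum_i\omega(d_i)\le\beta(n).$$

Since this number is an integer, the theorem follows. ∎

**Proof of Theorem 1.** We bound the number of safe answer sets by $\beta(n)$, using induction on $n$. We may assume that the program is clean. If there is a mixed atom, Lemma 7.2 gives the bound $2\beta(n-3)=\beta(n)$. Otherwise, note that every attack leads from a higher to a lower rule. So Lemma 7.3 applies and gives a network with at most $n$ nodes and no negative cycle. Theorem 2 completes the upper bound.

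For the lower bound, consider the block (2). An answer set contains $c_j$ iff it contains $a_j$. Hence it contains $a_i$ iff it contains no other $a_j$. The answer sets are therefore $\{a_1\}$ and $\{a_j,c_j\}$ for $2\le j\le t$. Every defeat leads from a higher to a lower rule, so all of them are B-preferred by Lemma 7.1. The same holds for a union of blocks over disjoint atoms, placed one after another, and the numbers of answer sets multiply.

For $n\notin\{1,2,4,7\}$, use zero, two or one copies of $\Pi_3$, according as $n\equiv0,1,2\pmod3$, and fill up with copies of $\Pi_2$. This gives $\beta(n)$ answer sets. For the four exceptional values, use $\lfloor n/3\rfloor$ copies of $\Pi_2$ and add fresh facts. ∎

### Orders with a long chain

**Lemma 7.7.** *Suppose that $k$ of the $n$ nodes of a network are marked, and that every negative cycle contains a marked node. Then the number of solutions is at most*

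$$F(n,k)=\min\left\{\beta(n+k),\ (4/3)^n(9/8)^k\right\}.$$

*Proof.* For each marked node $v$, add a node $v'$ whose only input is $v$, with positive sign. Let the negative arcs leaving $v$ start at $v'$ instead. This preserves the number of solutions and destroys all negative cycles. Theorem 2 gives the first bound.

For the second bound, give each marked node weight $2/3$ and each other node weight $3/4$. The bound is the product of the reciprocal weights. Let the *cost* of a case be the product of the weights of the nodes it removes. By Lemma 7.4 and induction, it suffices to find a branching of total cost at most $1$. We may assume that the network is nonempty and reduced. We use two facts: removing a digon costs at most $1/2$, and two cases that remove two and three nodes cost at most $9/16+27/64<1$ together.

Suppose that there is a positive arc $u\to v$, and branch on $u$. If $u$ has at least two inputs, then $u=1$ fixes three nodes and $u=0$ fixes two. If $u$ has a single input, then $u=0$ fixes three nodes and $u=1$ fixes two. We may therefore assume that all arcs are negative. Value $1$ at a node then fixes all its neighbours.

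Suppose that $u$ is the only input or the only output of some node $v$. Both values of $u$ then remove $u$ and $v$. Either these two form a digon, or $u$ has a further neighbour, which $u=1$ fixes. In both situations we are done. So assume that every node has at least two inputs and two outputs.

Branching on a node with at least four neighbours costs at most $3/4+(3/4)^5<1$. If there is no such node, then there is a digon, and hence a marked node $v$. If $v$ has three neighbours, branching on it costs at most $\frac23\left(1+\frac{27}{64}\right)<1$.

Otherwise $v$ has exactly two neighbours $y,z$, both of them inputs. Use three cases: $v=1$; $y=1$; and $y=0$, $z=1$.

- If $y,z$ form a digon, each case fixes $v,y,z$ and costs at most $1/3$.
- If they are joined by a single arc, each of them has a neighbour outside $\{v,y,z\}$. The total cost is at most $3/8+9/32+9/32<1$.
- If they are not adjacent, the first two cases cost at most $3/8$ each. Besides $v$, the node $z$ has at least two neighbours or one with which it forms a digon. So the third case costs at most $\max\{27/128,\,1/4\}=1/4$. ∎

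**Proof of Theorem 3.** Let $k=n-h$. Keep only the preferences within the given chain. Safe answer sets remain safe. We show by induction on $n$ that a program whose order consists of a chain and at most $k$ unranked rules has at most $F(n,k)$ safe answer sets.

The function $F$ is increasing in both arguments, and $2F(n-3,k)\le F(n,k)$. So we may clean the program and split on mixed atoms, as in the proof of Theorem 1. After that, all loose rules lie in the chain, where attacks form no cycle. Apply Lemma 7.3, mark the kept rules outside the chain, and apply Lemma 7.7.

Since $n+k=2n-h$ and $(4/3)^n(9/8)^{n-h}=2^{3h-n}3^{n-2h}$, this proves the first two upper bounds. The third holds for all programs.

For the lower bounds, start from a totally ordered union of blocks. To *release* a copy rule $c_j\leftarrow a_j$, delete it, replace $c_j$ by $a_j$ in all bodies, and make the rule for $a_j$ incomparable to all others. This preserves the number of answer sets, lowers the number of rules by one, and shortens the chain by two.

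After any number of releases, every answer set $X$ is still B-preferred. To see this, extend the order by putting the unranked generating rules at the top and the other unranked rules at the bottom. A critical rule has a head $a_i\notin X$, and $X$ contains another atom $a_j$ of the same block. If $j>i$ and the copy rule for $a_j$ is present, that copy rule is a higher generating defeater. Otherwise the rule for $a_j$ is one.

*The range $h\ge n/2$.* Take the program with $n+k$ rules from the proof of Theorem 1. It has at least $\lfloor(n+k)/3\rfloor\ge k$ copy rules. Releasing $k$ of them leaves $n$ rules, a chain of length $h$, and $\lfloor\beta(n+k)\rfloor$ answer sets.

*The range $n/3\le h\le n/2$.* Take $3h-n$ copies of $\Pi_2$ and $n-2h$ copies of $\Pi_3$, and release all copy rules. This leaves $n$ rules, a chain of length $h$, and $2^{3h-n}3^{n-2h}$ answer sets.

*The range $h<n/3$.* Use the preceding construction with $\lceil n/3\rceil$ in place of $h$. It has $\mu(n)$ answer sets. ∎

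### Priority levels

Put $\lambda=2^{-1/3}$. Let $\sigma(1)=2^{1/3}$, and let $\sigma(j)=\mu(j)$ for $j\ne1$. For a set $V$ partitioned into classes and a subset $A\subseteq V$, define

$$\Psi(A)=\prod_{\text{classes }\Lambda}\sigma(|A\cap\Lambda|).$$

In this subsection, the *cost* of removing $D$ from $V$ is $\Psi(V\setminus D)/\Psi(V)$.

We have $\sigma(j-1)\le\lambda\sigma(j)$ for $j\ge1$. For $j\ge2$ we also have $\sigma(j-1)\le\frac34\sigma(j)$ and $\sigma(j-2)\le\frac12\sigma(j)$. Hence the cost of removing $D$ is at most

$$\begin{array}{ll}\lambda^{|D|}&\text{always},\\ \frac34\lambda^{|D|-1}&\text{if }D\text{ meets a class of size at least two},\\ \lambda^{|D|+1}&\text{if }D\text{ has two members in one class}.\end{array}\tag{5}$$

We also use the inequality $\mu(i)\,\sigma(j-i)\le\sigma(j)$ for $2\le i\le j$, and the estimate

$$\tfrac34\lambda+\lambda^4=\tfrac54\lambda<1.\tag{6}$$

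**Lemma 7.8.** *If the node set $V$ of a network is partitioned so that each negative cycle lies within one class, then there are at most $\Psi(V)$ solutions.*

*Proof.* We use induction on $|V|$; the empty network is trivial. By Lemma 7.4, any branching of total cost at most $1$ completes the step.

A digon lies within one class. So by (5), a case of size $d$ costs at most $\lambda^d\le\omega(d)$. All six types in the proof of Theorem 2 therefore have total cost at most $1$. We may assume that there is no easy branching. By Lemma 7.6, two possibilities remain.

*Some node has no negative path to a sink.* Then the graph of negative arcs has a strongly connected component $K$ with $|K|\ge2$ that no negative arc leaves. It lies within one class.

Suppose that some $v\in K$ has a positive output, and branch on $v$. The node $v$ has an input in $K$. If this is its only input, both cases cost at most $1/2$. Otherwise $v=0$ costs at most $\frac34\lambda$ and $v=1$ costs at most $\lambda^4$, so (6) applies.

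Suppose instead that no node of $K$ has a positive output. Then no arc leaves $K$, so every solution restricts to a solution on $V\setminus K$. Fix this restriction. Let $K'$ consist of the nodes of $K$ whose inputs outside $K$ permit value $1$. The nodes of $K$ with value $1$ form a maximal independent set in the undirected graph underlying $K'$. By the theorem of Moon and Moser, the total number of solutions is at most $\mu(|K|)\,\Psi(V\setminus K)\le\Psi(V)$.

*An end $y$ of a switch $\{w,w'\}$ lies on a negative cycle.* Let $z$ be the other end. Neither $w$ nor $w'$ lies on a negative cycle, so $y$ has an input outside the switch in its own class. Use three cases: $w=1$; $y=1$; and $y=0$, $z=1$.

If $y,z$ form a digon, each case costs at most $\lambda^5<1/3$. Otherwise Lemma 7.5 shows that $z$ has a neighbour outside $\{w,w',y\}$, which $z=1$ fixes. By (5), the total cost is then at most

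$$\tfrac34\lambda^3+\lambda^5+\tfrac34\lambda^4<0.375+0.315+0.298<1.\qquad∎$$

**Proof of Theorem 4.** Take the levels as classes, so that $\Psi(\Pi)=2^{m/3}S$. We bound the number of safe answer sets by $\Psi(\Pi)$, using induction on the number of rules. We may clean the program and, by (5), split on mixed atoms.

Suppose that a loose rule $s$ attacks a rule $r$ in its own level. Let $s'$ be another rule with the same head $p$ as $s$. Since the program is clean, $r,s,s'$ are distinct. Splitting on $p$ deletes $s,s'$ on one side and $s,s',r$ on the other. By (5) and (6), this completes the induction step.

Otherwise the attacks among loose rules form no cycle, since every cycle of attacks lies within one level. Apply Lemma 7.3. Partition the kept rules by level, and put each new node in a class of its own. Each omitted rule decreases $\Psi$ by a factor of at least $2^{1/3}$, and each new node increases it by exactly that factor. So $\Psi$ does not increase, and Lemma 7.8 gives the upper bound.

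For the lower bound, place the program from Theorem 1 on the $m$ levels of size one. On every other level $\Lambda$, place a program with $\mu(|\Lambda|)$ answer sets. Use disjoint sets of atoms for all these programs. Given an answer set of their union, extend the order by putting the generating rules first within each level. By Lemma 7.1, the answer set is B-preferred.

The statements about the ratio follow from $\lfloor\beta(m)\rfloor\ge2^{\lfloor m/3\rfloor}$. ∎

### Computation

**Proof of Theorem 5.** Whether an answer set is B-preferred can be tested in polynomial time, as Brewka and Eiter (1999) show. Repeatedly remove a maximal remaining rule that is either not critical or defeated by an already removed generating rule. A rule that can be removed stays removable. So by Lemma 7.1, the answer set is B-preferred iff all rules get removed.

The inductions above define recursive algorithms. Cleaning, splitting and the construction in Lemma 7.3 take polynomial time. Whenever the proofs of Lemmas 7.5 and 7.6 appeal to the absence of an easy branching, they name that branching explicitly. Following the proofs therefore finds the required branchings in polynomial time. In Lemma 7.7 we follow the proof of the smaller of the two bounds. In Lemma 7.8 we list maximal independent sets in polynomial time per set (Tsukiyama et al. 1977). For $h<n/3$ in Theorem 3, we use the algorithm of Cholewiński and Truszczyński.

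Each call extends the results of its subcalls as in the proofs above, and discards duplicates and anything that is not a solution or a safe answer set, as appropriate. Its own work is at most a polynomial times the bound proved for its instance. At every depth of the recursion these bounds sum to $O(U)$, and the depth is $O(n)$. Finally, we apply the test for B-preference to each answer set found. ∎
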